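\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\I}{\mathcal I}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\cv}{cv}
\DeclareMathOperator{\sgn}{sgn}

\title{The Resolution of the Parallel Trends Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel trends on the first $K$ $L$-moments identifies $K$ features of a counterfactual distribution. Since quantile functions are monotone, it also constrains the remaining features. We determine how much of the distribution these restrictions identify, and whether $K$ other restrictions would identify more. For every outcome with a finite mean, the Wasserstein diameter of the identified set is at most an absolute constant times the expected error of an empirical distribution built from $K^2$ draws of the counterfactual. For regular outcomes, possibly with atoms, we find the exact asymptotic diameter and show that the set has a universal local limit. Without atoms, the sharp bounds on a quantile effect have asymptotic half-width equal to the standard error of a sample quantile from $K^2/\pi^2$ draws. We then consider all choices of $K$ linear restrictions. None narrows these bounds at every rank by more than a factor of two. The smallest attainable diameter is, to within one restriction, twice the optimal quantization error. The $L$-moment diameter is asymptotically at least double this minimum, with equality only for logistic outcomes.
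\end{abstract}

\section{Introduction}

Distributional policy questions require stronger assumptions than questions about averages. In a difference-in-differences design, one restriction on untreated trends identifies the average effect on the treated. Quantile effects are usually obtained from infinitely many restrictions, such as additive quantile parallel trends or the changes-in-changes model of \citet{AI}. \citet{SFGW} connect these extremes by imposing parallel trends on finitely many $L$-moments \citep{Hosking}. They show that each restriction identifies its own coordinate and that all of them together identify the quantile effect curve. They also bound the error of truncated $L$-moment expansions, while noting that a rate for the causal curve would need regularity conditions on the unobserved trend defect. This leads to a basic question about their spectrum. If a researcher believes $K$ restrictions and nothing else, how far is she from knowing the counterfactual distribution, and could she have chosen $K$ better ones?

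Several literatures bear on the question. Bounds in difference-in-differences designs have been derived under other assumptions by \citet{FanYu} and \citet{RR}. For fixed $K$, \citet{Mallows} obtained sharp pointwise bounds on a distribution function from expected order statistics, which carry the same information as $L$-moments, by reduction to a power moment problem. Bounds in such problems are governed by Christoffel functions \citep{KS}, whose asymptotics are known \citep{MNT,Totik00}, as are the local limits of the associated kernels \citep{Lubinsky}. The constant in our pointwise width is the one this theory leads one to expect. For compactly supported measures, matching $K$ power moments forces a Wasserstein distance of order $1/K$ \citep{KV,CTU,MMRS}; see \citet{SHJK} for sharp Wasserstein bounds on the circle. \citet{CTU} also give upper bounds that depend on the measure. To our knowledge, the exact asymptotic diameter at a given distribution has not been determined, for $L$-moments or for power moments, nor has it been compared with that of the best linear restrictions.

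We describe the identified set as a whole. Let $Q$ be the counterfactual quantile function imputed by the fully distributional model, and suppose for now that its distribution $F$ has a continuous positive density on an interval. Then the sharp bounds on the counterfactual $u$th quantile, and the Wasserstein diameter of the identified set, are asymptotically
\[
Q(u)\pm\frac{\pi\sqrt{u(1-u)}\,Q'(u)}{K}
\qquad\text{and}\qquad
\frac{\pi}{K}\int_{\mathbb R}\sqrt{F(y)(1-F(y))}\,dy .
\]
Behind both formulas is a local limit of the identified set that does not depend on $F$. We also prove two finite-$K$ inequalities that hold for \emph{every} collection of $K$ linear restrictions, and exhibit restrictions that attain them or come within one restriction of doing so. These give the exact cost of choosing the restrictions to be $L$-moments.

Section~\ref{sec:set} defines the identified set and bounds it without regularity conditions. Section~\ref{sec:shape} derives its local limit and exact size. Section~\ref{sec:other} compares $L$-moments with all other linear restrictions, Section~\ref{sec:inf} draws the consequences for inference, and Section~\ref{sec:disc} concludes. Proofs are in the supplementary material.

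\section{What a Finite Spectrum Identifies}\label{sec:set}

\subsection{The Identified Set}

Consider two groups and two periods, with group $1$ treated in period $1$, and assume consistency and no anticipation. Let $F_{gt}$ and $Q_{gt}$ be the observed distribution and quantile functions. The missing object is $Q^0_{11}$, the quantile function of the treated group's untreated outcome in period $1$. The quantile treatment effect on the treated is $\tau(u)=Q_{11}(u)-Q^0_{11}(u)$. Let $Q$ denote either of the imputations
\[
Q=Q_{10}+Q_{01}-Q_{00}\qquad\text{or}\qquad Q=Q_{01}\circ F_{00}\circ Q_{10},
\]
assumed well defined and integrable. The $k$th $L$-moment of $q$ is $\lambda_k(q)=\int_0^1q(u)P_{k-1}(2u-1)\,du$, where $P_j$ is the Legendre polynomial of degree $j$. The additive and changes-in-changes spectra of \citet{SFGW} both assume $\lambda_k(Q^0_{11})=\lambda_k(Q)$ for $k$ in a set $\mathcal K$, so we treat them together. Let $\cQ$ be the class of integrable, nondecreasing, left-continuous functions on $(0,1)$.

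\begin{definition}[Identified Set]
Let $\I(\mathcal K)=\{q\in\cQ:\lambda_k(q)=\lambda_k(Q)\text{ for all }k\in\mathcal K\}$, and write $\I_K=\I(\{1,\dots,K\})$.
\end{definition}

The data place no other restriction on $Q^0_{11}$, so this set is sharp, and the identified set for $\tau$ is $Q_{11}-\I(\mathcal K)$. Diameters are taken in the norm $\|\cdot\|_1$ of $L^1(0,1)$, which on $\cQ$ gives the Wasserstein distance $W_1$.

To see why monotonicity matters, let $w(t)=t(1-t)$ and let $\cP_m$ denote the polynomials of degree at most $m$. By Fubini's theorem, for $q\in\cQ$ and any polynomial $p$,
\begin{equation}\label{eq:rep}
q(u)=\lambda_1(q)+\int\{\mathbb I(t<u)-1+t\}\,dq(t),
\qquad \int pw\,dq=-\int_0^1(pw)'q .
\end{equation}
The measures $dq$ that occur are exactly the nonnegative measures on $(0,1)$ that integrate $w$. Hence, for $Q\in\cQ$, a function $q\in\cQ$ belongs to $\I_K$ if and only if it has the same mean as $Q$ and
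\begin{equation}\label{eq:mom}
\int pw\,dq=\int pw\,dQ\qquad\text{for all }p\in\cP_{K-2}.
\end{equation}
This is a reduction to power moments of the kind used by \citet{Mallows}. Since $\int w\,dq=\lambda_2(q)$, two restrictions already give $\lambda_1-\lambda_2/u\le q(u)\le\lambda_1+\lambda_2/(1-u)$.

The additive imputation need not be monotone. If it is not almost everywhere equal to a nondecreasing function, then $\int A'Q>0$ for some smooth $A\ge0$ with compact support in $(0,1)$. Approximating $A/w$ in $C^1$ by positive polynomials and using \eqref{eq:rep} shows that $\I_K$ is then empty for all large $K$. We therefore assume $Q\in\cQ$ from now on, and write $F$ for its distribution function.

\subsection{A Bound for Every Distribution}

Our first result compares restrictions with observations.

\begin{theorem}[$K$ Restrictions and $K^2$ Observations]\label{thm:all}
There is an absolute constant $C$ such that, for every $Q\in\cQ$ and $K\ge2$,
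\[
\diam\I_K\le C\int_{\mathbb R}\frac{F(y)(1-F(y))}{1+K\sqrt{F(y)(1-F(y))}}\,dy
\le\sqrt3\,C\;\mathbb E\|\widehat Q_{K^2}-Q\|_1,
\]
where $\widehat Q_n$ is the empirical quantile function of $n$ independent draws from $F$.
\end{theorem}

Any member of $\I_K$ can play the role of $Q$ here, including the true counterfactual. Up to a constant, then, $K$ restrictions are at least as informative as observing $K^2$ of the missing potential outcomes. No regularity of the trend defect is needed. The diameter always tends to zero, and it is $O(1/K)$ whenever $\int\sqrt{F(1-F)}\,dy<\infty$. This is the condition for root-$n$ convergence of $\mathbb E\|\widehat Q_n-Q\|_1$ \citep{BL}.

The spectrum also allows nonconsecutive orders. For many distributions, restrictions beyond the first gap change the diameter by at most a constant factor.

\begin{proposition}[The First Gap]\label{prop:gap}
Suppose $\int\sqrt{F(1-F)}\,dy<\infty$ and $dQ\ge c\,w^{-3/4}du$ for some $c>0$. There are constants $0<c_1\le c_2<\infty$, depending only on $Q$, with the following property. If the smallest order missing from $\mathcal K$ is $k\ge3$, then $c_1/k\le\diam\I(\mathcal K)\le c_2/k$.
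\end{proposition}

The conditions hold for normal, logistic and lognormal distributions. For these, dropping the single order $k$ costs as much, up to a constant, as dropping every order from $k$ onward.

\section{The Shape of the Identified Set}\label{sec:shape}

We now turn to exact asymptotics. Outcomes such as spending and wages often have point masses, so we allow $Q$ to have flat pieces.

\begin{assumption}\label{ass}
$Q$ is continuous. There is a nonempty finite union $E\subseteq[0,1]$ of disjoint nondegenerate closed intervals such that $Q$ is continuously differentiable with $Q'>0$ on the interior $E^\circ$, and is locally constant off $E$.
\end{assumption}

Let $\omega$ be the equilibrium density of $E$. If $E$ has endpoints $z_1<\dots<z_{2m}$, this is the probability density $\omega(u)=\pi^{-1}|P(u)|\prod_j|u-z_j|^{-1/2}$ on $E$. Here $P$ is the monic polynomial of degree $m-1$ for which $P(u)\prod_j|u-z_j|^{-1/2}$ integrates to zero over each gap between the intervals. The density is positive on $E^\circ$ and continuous in the endpoints. Define the \emph{resolution profile}
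\[
b(u)=Q'(u)/\omega(u),\qquad u\in E^\circ .
\]
Without atoms, $b(u)=\pi\sqrt{u(1-u)}\,Q'(u)$. With a single atom of mass $p_0$ at the bottom of the support, $b(u)=\pi\sqrt{(u-p_0)(1-u)}\,Q'(u)$.

\subsection{A Universal Local Limit}

Fix $u\in E^\circ$ and put $h=2/(K\omega(u))$. For $q\in\I_K$, we magnify the integrated defect near $u$:
\[
H_{K,q}(x)=\frac{1}{h^2Q'(u)}\int_0^{u+hx}\{q(t)-Q(t)\}\,dt .
\]
Write $\widehat\psi(\xi)=\int\psi(x)e^{-2\pi i\xi x}dx$. The limit set is
\[
\cH=\big\{H:\mathbb R\to\mathbb R\ \text{bounded}:\ H(x)+x^2/2\text{ is convex and }\widehat H=0\text{ on }(-1,1)\big\},
\]
where $\widehat H$ is a tempered distribution. Convexity expresses monotonicity of $q$, and the missing frequencies express parallel trends.

\begin{theorem}[Local Limit of the Identified Set]\label{thm:local}
Suppose Assumption~\ref{ass} holds and $u\in E^\circ$.
\begin{enumerate}
\item If $q_K\in\I_K$ along a sequence $K\to\infty$, then a subsequence of $H_{K,q_K}$ converges locally uniformly to some $H\in\cH$.
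\item For every $H\in\cH$ there are $q_K\in\I_K$, $K\ge1$, with $H_{K,q_K}\to H$ locally uniformly.
\end{enumerate}
In both cases, $(q_K-Q)(u+hx)/(hQ'(u))\to H'(x)$ wherever $H'(x)$ exists.
\end{theorem}

The set $\cH$ depends on neither the distribution nor the rank. Its extreme behavior is that of
\[
H_*(x)=-\tfrac12\big(\{x\}^2-\{x\}+\tfrac16\big)\in\cH,\qquad H_*'(x)=\tfrac12-\{x\},
\]
where $\{x\}$ is the fractional part of $x$. This function corresponds to a counterfactual that rounds $Q$ to a staircase whose steps have rank width $h$.

\begin{lemma}[Staircases Are Extremal]\label{lem:ext}
Every $H\in\cH$ satisfies $-1/12\le H\le1/24$, and its one-sided derivatives lie in $[-1/2,1/2]$. For every bounded interval $I$ and $p\ge1$,
\[
\int_I|H'|^p\le\frac{|I|}{2^p(p+1)}+\frac14 .
\]
\end{lemma}

The pointwise inequalities are one-sided cases of the generalization of Bohr's inequality by \citet{Hormander}, and related periodic inequalities arise in one-sided approximation \citep{Korn}. We give a direct proof. Together with Theorem~\ref{thm:local}, the lemma determines the sharp bounds.

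\begin{corollary}[Quantile and Lorenz Bounds]\label{cor:bounds}
Suppose Assumption~\ref{ass} holds and $u\in E^\circ$. The identified set for $\tau(u)$ is an interval with endpoints
\[
Q_{11}(u)-Q(u)\pm\frac{b(u)+o(1)}{K}.
\]
The identified set for the generalized Lorenz ordinate $\int_0^uQ^0_{11}$ is an interval with endpoints
\[
\int_0^uQ-\frac{Q'(u)+o(1)}{3K^2\omega(u)^2}\qquad\text{and}\qquad
\int_0^uQ+\frac{Q'(u)+o(1)}{6K^2\omega(u)^2}.
\]
\end{corollary}

The quantile bounds are asymptotically centered at the estimand of the fully distributional model. Without atoms, their half-width is the standard error of a sample quantile from $K^2/\pi^2$ draws of $F$. Further smoothness of the observed distributions does not help. If $F$ is uniform, two $L$-moments reconstruct $Q$ exactly, yet the bounds shrink only at rate $1/K$. Atoms do help, even at distant ranks: a mass $p_0$ at zero spending multiplies the width at $u$ by $\sqrt{1-p_0/u}$, holding $Q'(u)$ fixed. Averages below a quantile are identified at the faster rate $1/K^2$.

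\subsection{Wasserstein Radius and Diameter}

No single counterfactual lies on the boundary of the pointwise bounds at all ranks. The next result gives the size of the set of entire curves.

\begin{theorem}[Exact Size of the Identified Set]\label{thm:size}
Suppose Assumption~\ref{ass} holds. As $K\to\infty$,
\[
K\sup_{q\in\I_K}\|q-Q\|_1\to\frac12\int_Eb(u)\,du,\qquad
K\diam\I_K\to\int_Eb(u)\,du,
\]
whether or not the integral is finite. For every compact interval $A\subset E^\circ$ and $1\le p<\infty$,
\[
K\sup_{q\in\I_K}\|q-Q\|_{L^p(A)}\to(p+1)^{-1/p}\,\|b\|_{L^p(A)} .
\]
Without trimming, $\sup_{q\in\I_K}\|q-Q\|_{L^p(0,1)}=\infty$ for every $p>1$ and every $K$.
\end{theorem}

The diameter is asymptotically twice the radius about $Q$, so no other reported curve has a smaller worst-case $W_1$ error to first order. The last statement shows that $W_1$ cannot be replaced by $W_2$, the distance natural to $L$-moment expansions, without a restriction on the counterfactual tails. The finite limits, however, do not come from the tails. The counterfactuals we construct to attain them agree with $Q$ outside a compact subset of $E^\circ$ and satisfy Assumption~\ref{ass}. Knowing the support and atoms of the counterfactual would therefore leave these limits, and Corollary~\ref{cor:bounds}, unchanged.

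\section{Comparison with Other Restrictions}\label{sec:other}

One could instead impose parallel trends at $K$ chosen quantiles, on averages over $K$ bins of ranks, or on coefficients in another basis. A \emph{design of size $K$} is a collection $\Gamma=(\gamma_1,\dots,\gamma_K)$ of signed measures on $(0,1)$, each the sum of a bounded density and finitely many point masses. The design may depend on $Q$. Define
\[
\I_\Gamma=\Big\{q\in\cQ:\int q\,d\gamma_j=\int Q\,d\gamma_j,\ j\le K\Big\},\qquad
\wid_\Gamma(u)=\sup_{q\in\I_\Gamma}q(u)-\inf_{q\in\I_\Gamma}q(u),
\]
and write $\wid_K$ for the width under $\I_K$. Let
\[
e_m=\inf_{c_1,\dots,c_m\in\mathbb R}\int_0^1\min_{i\le m}|Q(u)-c_i|\,du
\]
be the optimal $m$-point quantization error of $F$.

\begin{theorem}[Limits of Linear Restrictions]\label{thm:design}
Let $Q\in\cQ$ be continuous and $K\ge2$.
\begin{enumerate}
\item Every design $\Gamma$ of size $K$ satisfies, with $1/\infty=0$ and $1/0=\infty$,
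\[
\int_0^1\frac{dQ(u)}{\wid_\Gamma(u)}\le K-1 .
\]
\item With the infimum taken over designs of size $K$,
\[
2e_K\le\inf_\Gamma\diam\I_\Gamma\le2e_{K-1}.
\]
\end{enumerate}
\end{theorem}

Part 1 says that $K$ restrictions have a fixed total precision to distribute over the outcome axis. When $Q$ is strictly increasing, parallel trends at any $K$ distinct ranks gives equality. The lower bound in part 2 uses a sign-change argument familiar from optimal recovery \citep{Pinkus}. The upper bound uses $K-1$ quantiles and one measure of dispersion around them. Combining the theorem with Section~\ref{sec:shape} gives the efficiency of $L$-moments.

\begin{corollary}[A Factor of Two]\label{cor:two}
Suppose Assumption~\ref{ass} holds.
\begin{enumerate}
\item There are designs $\Gamma_K$ of size $K$ with $\limsup_K\wid_{\Gamma_K}(u)/\wid_K(u)\le c$ for almost every $u\in E$ if and only if $c\ge1/2$.
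\item If $\int_Eb<\infty$, then, with the infimum over designs of size $K$,
\[
\frac{\diam\I_K}{\inf_\Gamma\diam\I_\Gamma}\to\frac{2\int_EQ'/\omega}{\big(\int_E\sqrt{Q'}\big)^2}\ge2,
\]
with equality if and only if $F$ is logistic.
\end{enumerate}
\end{corollary}

Thus the pointwise precision of $K$ $L$-moments can be matched by about $K/2$ well-placed quantile restrictions, and by no asymptotically smaller design. Table~\ref{tab} shows that the cost in diameter is also close to two for several standard distributions, although the $L$-moment weights do not depend on $F$.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Standard distribution & $\lim K\diam\I_K$ & Ratio to the best design\\
\midrule
Logistic & $\pi^2$ & $2$\\
Normal & $\approx5.07$ & $\approx2.02$\\
Exponential & $\pi^2/2$ & $\pi^2/4$\\
Uniform on $(0,1)$ & $\pi^2/8$ & $\pi^2/4$\\
\bottomrule
\end{tabular}
\caption{Limiting size and relative size of the identified set.}\label{tab}
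\end{table}

\section{Inference and the Choice of $K$}\label{sec:inf}

Because the quantile bounds are centered at the usual estimand, inference does not require estimating high-order $L$-moments. Fix the law of the observed data. By \emph{worst-case coverage} we mean the infimum, over $Q^0_{11}\in\I_K$, of the probability of covering $\tau(u)$. Let $Z$ be standard normal. Following the bias-aware construction of \citet{AK}, let $\cv_\alpha(t)$ be the $1-\alpha$ quantile of $|Z+t|$.

\begin{corollary}[Inference Under a Finite Spectrum]\label{cor:inf}
Suppose Assumption~\ref{ass} holds and $u\in E^\circ$. Suppose $\sqrt n\{\widehat\tau-Q_{11}(u)+Q(u)\}\rightsquigarrow N(0,s^2)$ with $s>0$, and let $\widehat s$ and $\widehat b$ be consistent for $s$ and $b(u)$. If $\sqrt n/K_n\to\kappa<\infty$, then
\[
\widehat\tau\pm\frac{\widehat s}{\sqrt n}\,\cv_\alpha\!\Big(\frac{\sqrt n\,\widehat b}{K_n\widehat s}\Big)
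\]
has limiting worst-case coverage $1-\alpha$. The conventional interval, which uses $\cv_\alpha(0)$, has limiting worst-case coverage $\mathbb P\{|Z+\kappa b(u)/s|\le\cv_\alpha(0)\}$. For any $n$ and $K$, every confidence interval with worst-case coverage at least $1-\alpha$ has expected length at least $(1-\alpha)\wid_K(u)$.
\end{corollary}

Intervals of length $O(n^{-1/2})$ for a quantile effect therefore require at least order $\sqrt n$ restrictions, and restrictions far beyond that order have no first-order value. For a rough calibration, the four cell sizes in the Medicare Part D application of \citet{SFGW} satisfy $(\sum n_{gt}^{-1})^{-1}\approx446$. Suppose the four cells have equal densities at their $u$th quantiles, and ignore the atom at zero. Then the asymptotic half-width falls to one standard error at $K\approx\pi\sqrt{446}\approx66$. This does not affect their estimates of the four $L$-moment effects, which are point identified.

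\section{Discussion and Conclusion}\label{sec:disc}

A finite part of the parallel trends spectrum constrains the whole counterfactual distribution. Under Assumption~\ref{ass}, it determines quantiles to order $1/K$ and integrated quantiles to order $1/K^2$, with explicit constants. The hardest counterfactuals to exclude are finely rounded versions of the imputed distribution. Other linear restrictions can improve the quantile bounds across all ranks by a factor of two, but no more.

Our exact constants are asymptotic in $K$, and the pointwise ones concern fixed ranks. For small $K$, the bounds of \citet{Mallows} should be used instead. We have not treated ranks within order $K^{-2}$ of an endpoint of $E$, where we expect a different local limit, or coverage that is uniform over observed laws. It would also be useful to learn how much the set shrinks under a shape restriction such as a monotone density.

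\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\begin{description}
\item[Appendix~\ref{app:tools}:] Two auxiliary lemmas. The first bounds the members of $\I_K$, and the second transfers functions from the line or circle to the rank interval.
\item[Appendix~\ref{app:proofs}:] Proofs of the results in the main text, in order of appearance.
\end{description}

Throughout, $K\ge2$. For $q\in\I_K$ we write $D=q-Q$ and $L(t)=\int_0^tD$. Then $D$ is orthogonal to $\cP_{K-1}$. Since $L(0)=L(1)=0$, the function $L$ is orthogonal to $\cP_{K-2}$. Constants $C$ may change between lines and never depend on $K$ or $q$.

\section{Auxiliary Results}\label{app:tools}

\subsection{A Priori Bounds}

Let $\vartheta(u)=\arccos(1-2u)$, so that $\sqrt{w}=\frac12\sin\vartheta$ and $du=\sqrt w\,d\vartheta$. Put
\[
\rho(u,v)=1+K|\vartheta(u)-\vartheta(v)|,\qquad \rho(t,B)=\inf_{u\in B}\rho(t,u),\qquad \sigma(u)=1+K\sqrt{w(u)} .
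\]
Then $1+K|u-v|\le\rho(u,v)\le\rho(u,t)\rho(t,v)$ and $\sigma(v)\le\rho(u,v)\sigma(u)$.

\begin{lemma}[A Priori Bounds]\label{lem:apriori}
Let $Q\in\cQ$ and $q\in\I_K$.
\begin{enumerate}
\item For every nonempty Borel set $B\subseteq(0,1)$, with an absolute constant $C$,
\[
\int_B|D|\le C\int\frac{w(t)}{\sigma(t)\rho(t,B)}\,dQ(t).
\]
In particular, $\sup|L|\le\|D\|_1\le C\lambda_2(Q)$.
\item Under Assumption~\ref{ass}, uniformly in $q$ and in $u$ in compact subsets of $E^\circ$,
\[
\mu_K(u):=\int\frac{w(t)\,dQ(t)}{(1+K|t-u|)^2}=O(K^{-1}),\qquad D(u)=O(K^{-1}),\qquad L(u)=O(K^{-2}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof:}]
\textbf{Comparison.} Call $g:[0,1]\to(0,\infty)$ \emph{tame} if $g(v)\le\rho(u,v)^8g(u)$ for all $u,v$. Let $J$ be the probability density on $[-\pi,\pi]$ proportional to $\{\sin(ms/2)/\sin(s/2)\}^{10}$, with $m=1+\lfloor(K-2)/5\rfloor$. This Jackson kernel is an even trigonometric polynomial of degree at most $K-2$, and $\int(1+K|s|)^8J(s)\,ds\le C$. For tame $g$, define
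\[
p(u)=\int_{-\pi}^{\pi}J(s)\,g\Big(\frac{1-\cos(\vartheta(u)+s)}2\Big)ds .
\]
Then $p\in\cP_{K-2}$ and $g/C\le p\le Cg$, the lower bound following from Jensen's inequality. By \eqref{eq:mom} and nonnegativity of $dq$,
\begin{equation}\label{eq:comp}
\int gw\,dq\le C\int gw\,dQ\qquad\text{for every tame }g.
\end{equation}

\textbf{An averaging kernel.} There is an absolute $c>0$ such that
\begin{equation}\label{eq:vol}
c\,\frac{\sigma(u)}{K^2}\le\int_0^1\rho(u,v)^{-8}dv\le\int_0^1\rho(u,v)^{-3}dv\le\frac{2\sigma(u)}{K^2}.
\end{equation}
For the upper bound, integrate in $\vartheta$ and use $\sqrt{w(v)}\le\rho(u,v)\sigma(u)/K$. For the lower bound, keep only the $\vartheta$-interval of length $1/K$ that starts at $\vartheta(u)$ and points toward $\pi/2$. Since $\rho(u,\cdot)^{-8}$ is tame, normalizing its polynomial gives a probability density $k_u\in\cP_{K-2}$ on $[0,1]$ with $k_u(v)\le CK^2\sigma(u)^{-1}\rho(u,v)^{-8}$. For $t$ between $u$ and $v$, therefore,
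\begin{equation}\label{eq:ker}
k_u(v)\le CK^2\sigma(t)^{-1}\rho(u,t)^{-4}\rho(t,v)^{-3}.
\end{equation}
Let $\chi(u,t)=\int_0^1k_u(v)\,\mathbb I(u\wedge v\le t\le u\vee v)\,dv$. Orthogonality gives $D(u)=\int k_u(v)\{D(u)-D(v)\}dv$, and likewise for $L$. Hence
\begin{equation}\label{eq:DL}
|D(u)|\le\int\chi(u,t)\,(dq+dQ)(t),\qquad |L(u)|\le\int_0^1\chi(u,t)|D(t)|\,dt .
\end{equation}

\textbf{Part 1.} Let $I_-$ and $I_+$ be the integrals of $\rho(t,\cdot)^{-3}$ over $(0,t)$ and $(t,1)$. Both are at most $2\sigma(t)/K^2$ by \eqref{eq:vol}, and $I_-\le t$, $I_+\le1-t$. By \eqref{eq:ker},
\[
\int_B\chi(u,t)\,du\le\frac{CK^2I_-I_+}{\sigma(t)\rho(t,B)}
\le\frac{C\min\{w(t),\sigma(t)/K^2\}}{\rho(t,B)}\le\frac{Cw(t)}{\sigma(t)\rho(t,B)} .
\]
The last step follows by considering $K\sqrt w\le1$ and $K\sqrt w>1$ separately. The function $1/\{\sigma\rho(\cdot,B)\}$ is tame, so \eqref{eq:comp} and \eqref{eq:DL} give the claim.

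\textbf{Part 2.} Let $u\in[\delta,1-\delta]$. By \eqref{eq:vol} and \eqref{eq:ker}, $\chi(u,t)\le C\rho(u,t)^{-4}$ for all $t$. If $t<\delta/2$, we also have $\chi(u,t)\le CK^2t\,\rho(u,t)^{-4}$ and $\rho(u,t)\ge K\delta/2$. The case $t>1-\delta/2$ is symmetric. Thus
\[
\chi(u,t)\le C_\delta\,w(t)(1+K|t-u|)^{-2}.
\]
The last factor is tame, so $|D(u)|\le C_\delta\mu_K(u)$. Now let $u$ range over a compact subset of $E^\circ$, and choose $\eta>0$ so that its closed $\eta$-neighborhood lies in $E^\circ$. The region $|t-u|\le\eta$ contributes $O(K^{-1})$ to $\mu_K(u)$, because $Q'$ is bounded there, and the rest contributes $O(K^{-2})$. This proves the first two bounds. Apply the bound on $D$ to the neighborhood and split the second integral in \eqref{eq:DL} in the same way. This gives $|L(u)|\le O(K^{-2})(1+\|D\|_1)$, and part 1 finishes the proof.
\end{proof}

\subsection{Polynomial Changes of Variable}

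We use the method of polynomial inverse images of \citet{Totik01}. Call a real polynomial $T$ of degree $d\ge1$ \emph{admissible} if $T-y$ has $d$ distinct real zeros for each $y\in(-1,1)$. Then $E_T=T^{-1}[-1,1]$ consists of $d$ intervals with disjoint interiors, which we call branches, each mapped monotonically onto $[-1,1]$. On $E_T$ put $\theta=\arccos T$. The equilibrium density of $E_T$ is
\[
\omega_T=\frac{|\theta'|}{\pi d}=\frac{|T'|}{\pi d\sqrt{1-T^2}} .
\]
We need the following density theorem \citep[Theorem 2.1]{Totik01}: \emph{any finite union of disjoint nondegenerate compact intervals can be turned into a set $E_T$ by arbitrarily small changes of its endpoints.} Applying it to slight enlargements or reductions of $E$, we can approximate $E$ by sets $E_T\supset E$ and by sets $E_T\subset E^\circ$. In both cases the equilibrium densities converge to $\omega$ on $E^\circ$.

Given $u\in E^\circ$, a small translation and a change of sign ensure $|T(u)|<1$ and $\theta'(u)>0$. For such $T$ and a real Schwartz function $\psi$, define
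\begin{gather*}
\theta_0=\theta(u),\qquad N=\frac{2\pi}{h\theta'(u)}=\frac{K\omega(u)}{d\,\omega_T(u)},\qquad
x_K(t)=\frac{N}{2\pi}\{\theta(t)-\theta_0\},\\
S_N\psi(\theta)=\sum_{j\in\mathbb Z}\sum_{\pm}\psi\Big(\frac N{2\pi}(\pm\theta-\theta_0)+Nj\Big),\qquad
\ell_u(t)=c\,\{1-T(t)^2\}^4\Big\{\frac{T(t)-T(u)}{t-u}\Big\}^4,
\end{gather*}
with $c$ chosen so that $\ell_u(u)=1$. Then $x_K(u+hx)\to x$ locally uniformly. Poisson summation gives
\begin{equation}\label{eq:poisson}
S_N\psi(\theta)=\frac2N\sum_{n\in\mathbb Z}\widehat\psi(n/N)e^{-in\theta_0}\cos n\theta .
\end{equation}
Since $0<\theta_0<\pi$, the difference $S_N\psi(\theta)-\psi(N(\theta-\theta_0)/2\pi)$ and each of its derivatives is $O(K^{-M})$ on $[0,\pi]$, for every $M$.

\begin{lemma}[Test Polynomials and Perturbations]\label{lem:transfer}
Suppose Assumption~\ref{ass} holds.
\begin{enumerate}
\item Let $T$ and $u$ be as above, and let $\widehat\psi$ be supported in $[-r,r]$. Then $p_K=\ell_u\cdot S_N\psi(\theta)$ is a polynomial of degree at most $rK\omega(u)/\omega_T(u)+\deg\ell_u$. Moreover, $p_K(u+hx)\to\psi(x)$ locally uniformly, and $|p_K(t)|\le C(1+K|t-u|)^{-4}$ on $E_T$.
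\item Let $T$ be admissible with $E_T\subset E^\circ$, let $\ell$ be a polynomial divisible by $(1-T^2)^4$, and put $a=\ell\omega_T$. Let $S_K$ be smooth, even and $2\pi$-periodic, with $\sup|S_K^{(j)}|=O(K^j)$ for $j\le2$. Suppose its cosine coefficients vanish for $n\le(K+\deg\ell)/d$. Define $V_K=a\,S_K(\theta)$ on $E_T$ and $V_K=0$ elsewhere. Then $V_K\in C^2$, $\lambda_k(V_K')=0$ for $k\le K$, and, uniformly on $E_T$,
\[
V_K^{(j)}=a\,(\theta')^jS_K^{(j)}(\theta)+O(K^{j-1}),\qquad j=1,2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof:}]
For part 1, \eqref{eq:poisson} shows that $S_N\psi(\theta)$ is a polynomial in $T=\cos\theta$ of degree at most $rN$. The local limit follows from the remarks above. Also $|S_N\psi(\theta)|\le C(1+K|\theta-\theta_0|)^{-4}$, while $|\ell_u(t)|\,|t-u|^4\le C|\theta-\theta_0|^4$. Thus both $p_K$ and $K^4|t-u|^4p_K$ are bounded on $E_T$.

For part 2, put $s=1-T^2$. Inside each branch, $a$ is a polynomial times $s^{7/2}$, and $\theta'=O(s^{-1/2})$, $\theta''=O(s^{-3/2})$. Every coefficient of $S_K$, $S_K'$ and $S_K''$ in the expansions of $V_K$, $V_K'$ and $V_K''$ is therefore bounded and tends to zero at the ends of the branches. This proves the smoothness claim and the estimates. Next, for $p\in\cP_K$,
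\[
\int pV_K=\frac1{\pi d}\int_0^\pi S_K(\theta)\sum_{t:\,T(t)=\cos\theta}(p\ell)(t)\,d\theta .
\]
Write $p\ell=\sum_ir_iT^i$ with $\deg r_i<d$ and $i\le(K+\deg\ell)/d$. By Newton's identities, $\sum_{T(t)=y}r_i(t)$ does not depend on $y$. The inner sum is thus a polynomial in $\cos\theta$ of degree at most $(K+\deg\ell)/d$, and the integral vanishes. Integration by parts gives $\lambda_k(V_K')=0$.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:all}}

\begin{proof}[\textbf{Proof:}]
On $(0,1)$, the measure $dQ$ is the image of Lebesgue measure under $F$. The first inequality is therefore Lemma~\ref{lem:apriori} with $B=(0,1)$. For the second, fix $y$, and let $v=F(y)(1-F(y))$ and $X=n\{\widehat F_n(y)-F(y)\}$, where $\widehat F_n$ is the empirical distribution function. Then $\mathbb EX^2=nv$ and $\mathbb EX^4\le nv+3n^2v^2$. H\"older's inequality $(\mathbb EX^2)^3\le(\mathbb E|X|)^2\,\mathbb EX^4$ gives
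\[
\mathbb E|\widehat F_n(y)-F(y)|\ge\frac{v}{\sqrt{1+3nv}}\ge\frac{v}{\sqrt3\,(1+\sqrt{nv})}.
\]
Take $n=K^2$ and integrate, using $\|\widehat Q_n-Q\|_1=\int|\widehat F_n-F|\,dy$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gap}}

\begin{proof}[\textbf{Proof:}]
The upper bound follows from $\I(\mathcal K)\subseteq\I_{k-1}$ and Theorem~\ref{thm:all}. Let $\phi_k(u)=\sqrt{2k-1}\,P_{k-1}(2u-1)$. The standard bounds for Jacobi polynomials with parameters $(0,0)$ and $(1,1)$ \citep[Theorem 7.32.2]{Szego} give $|\phi_k|\le Cw^{-1/4}$ and $|\phi_k'|\le Ck\,w^{-3/4}$. Hence $Q\pm c\phi_k/(Ck)$ are nondecreasing, and by orthogonality both lie in $\I(\mathcal K)$. Finally, $1=\|\phi_k\|_2^4\le\|\phi_k\|_1\|\phi_k\|_3^3$ and $\|\phi_k\|_3^3\le C^3\int w^{-3/4}<\infty$. So $\|\phi_k\|_1$ is bounded away from zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

\begin{proof}[\textbf{Proof:}]
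Write $H_K=H_{K,q_K}$, and fix $\eta>0$ with $[u-\eta,u+\eta]\subset E^\circ$. The first three steps prove part 1 and the convergence of derivatives. The last proves part 2.

\textbf{Compactness.} By Lemma~\ref{lem:apriori}, the functions $H_K$ are uniformly bounded and uniformly Lipschitz on $|x|\le\eta/h$. A subsequence therefore converges locally uniformly to a bounded Lipschitz function $H$. The functions
\begin{equation}\label{eq:convex}
H_K(x)+\int_0^x\frac{Q(u+hy)-Q(u)}{hQ'(u)}\,dy
\end{equation}
are convex and converge to $H(x)+x^2/2$, which is thus convex. Their one-sided derivatives converge wherever the limit is differentiable. This gives the final assertion of the theorem.

\textbf{Frequencies near zero.} Apply part 1 of Lemma~\ref{lem:transfer} with $T(t)=1-2t$ and $r<\omega_T(u)/\omega(u)$. For large $K$ we have $p_K\in\cP_{K-2}$, so
\[
0=\frac1{h^3Q'(u)}\int_0^1p_KL=\int_{|x|\le\eta/h}p_K(u+hx)H_K(x)\,dx+O(K^{-1}).
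\]
Dominated convergence gives $\int\psi H=0$. Hence $\widehat H$ vanishes near zero. When $E=[0,1]$, any $r<1$ is allowed and part 1 is complete.

\textbf{The remaining frequencies.} Let $\psi$ be a real Schwartz function with $\widehat\psi$ supported in $[-r,r]$, where $r<1/2$. Choose $E_T\supset E$ with $r\omega(u)/\omega_T(u)<1/2$. Take $p_K$ from Lemma~\ref{lem:transfer} and put $P_K(x)=p_K(u+hx)$. Let $\nu_K$ be the image of $w\,dq_K/\{hw(u)Q'(u)\}$ under $t\mapsto(t-u)/h$, and define $\nu_K^0$ in the same way from $Q$. By the first step, these measures converge vaguely to $dx+H''$ and $dx$. For large $K$ we have $2\deg p_K+2\le K-2$, so \eqref{eq:mom} gives
\[
\int x^jP_K^2\,d\nu_K=\int x^jP_K^2\,d\nu_K^0=O(K\mu_K(u))=O(1),\qquad j=0,2 .
\]
The bound holds because $dQ$ is carried by $E_T$, where $p_K$ is controlled. The case $j=2$ shows that both sequences of measures $P_K^2\,d\nu_K$ and $P_K^2\,d\nu_K^0$ are tight. We may therefore pass to the limit in the case $j=0$, obtaining $\langle H'',\psi^2\rangle=0$.

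By polarization, $\langle H'',\psi_1\psi_2\rangle=0$ for all complex Schwartz functions with Fourier transforms supported in $(-1/2,1/2)$. Fix a Schwartz function $\zeta$ with $0\le\zeta\le1=\zeta(0)$ and $\widehat\zeta$ compactly supported. Take $\psi_2(x)=e^{2\pi i\xi x}\zeta(\delta x)$ with $|\xi|<1/2$, and let $\delta\to0$. This shows that the Fourier transform of $H''$ vanishes on every open interval of length one centered in $(-1/2,1/2)$. Thus $\widehat H=0$ on $(-1,1)\setminus\{0\}$. With the previous step, $H\in\cH$.

\textbf{Attainment.} The set of attainable limits is closed under locally uniform convergence, by a diagonal argument. We first reduce to a dense class. Given $H\in\cH$, convolve $(1+\varepsilon)^{-3}H((1+\varepsilon)x)$ with a smooth probability density supported in $[-\varepsilon,\varepsilon]$. The result has bounded derivatives of all orders, second derivative at least $-1/(1+\varepsilon)$, and no frequencies in $(-1-\varepsilon,1+\varepsilon)$. Multiply it by $\zeta(\delta x)$ with $\delta$ small. This gives a Schwartz function $\psi$ with
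\[
\inf\psi''>-1,\qquad \widehat\psi=0\text{ on }[-r,r]\text{ for some }r>1 .
\]
Such functions approximate $H$ locally uniformly, so it suffices to attain $\psi$.

Choose $E_T\subset E^\circ$ with $|T(u)|<1$, $\theta'(u)>0$ and $r\omega(u)/\omega_T(u)>1$. By \eqref{eq:poisson}, part 2 of Lemma~\ref{lem:transfer} applies for large $K$ with $\ell=\ell_u$ and $S_K=S_N\psi$. Set $q_K=Q+h^2Q'(u)V_K'/a(u)$. Its first $K$ $L$-moments are those of $Q$, and $H_K(x)=V_K(u+hx)/a(u)\to\psi(x)$ locally uniformly. It remains to check monotonicity. Uniformly on $E_T$,
\[
q_K'(t)=Q'(t)+Q'(u)\frac{a(t)\theta'(t)^2}{a(u)\theta'(u)^2}\,\psi''(x_K(t))+O(K^{-1}).
\]
On a small fixed neighborhood of $u$ this is positive for large $K$, by continuity and $\inf\psi''>-1$. Outside that neighborhood, $|a(\theta')^2|\le C|\theta-\theta_0|^4$, so the middle term is $O(K^{-4})$, while $\min_{E_T}Q'>0$. Hence $q_K\in\I_K$ for large $K$. For the remaining $K$, take $q_K=Q$.
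\end{proof}

\subsection{Proof of Lemma~\ref{lem:ext}}

\begin{proof}[\textbf{Proof:}]
\textbf{Values.} Let $U(x,y)$ be the Poisson extension of $H$ to the upper half-plane. For $z=x+iy$, define the holomorphic function
\[
\Phi(z)=\frac{2i}\pi\int\frac{H(t)}{(z-t)^3}\,dt,\qquad\text{so that}\qquad\operatorname{Re}\Phi=U_{xx}\ge-1 .
\]
The inequality holds because $U(\cdot,y)$ is an average of translates of $H$.

Fix $0<r<1$. At height $y$, each of $U$, $U_y$ and $\Phi$ is the convolution of $H$ with an integrable kernel. The Fourier transform of this kernel is $e^{-2\pi y|\xi|}$ times a polynomial on each half-line. Multiply it by a smooth function that vanishes near $[-r,r]$ and equals one outside a compact subset of $(-1,1)$. This does not change the convolution, since $\widehat H=0$ on $(-1,1)$. For $y\ge1$, the modified transform and its derivative are $O(e^{-2\pi ry})$ in $L^2$, so the modified kernel is $O(e^{-2\pi ry})$ in $L^1$. Thus $U$, $U_y$ and $\Phi$ are $O(e^{-2\pi ry})$ for $y\ge1$, uniformly in $x$.

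The function $S=\Phi/(2+\Phi)$ satisfies $|S|\le\min\{1,|\Phi|\}$. So $S(z)e^{-2\pi irz}$ is bounded, and its modulus has upper limit at most one on the real axis. By the Phragm\'en--Lindel\"of principle it is bounded by one. Letting $r\uparrow1$ gives $|S|\le e^{-2\pi y}$. Since $\Phi=2S/(1-S)$,
\[
-\frac2{e^{2\pi y}+1}\le U_{xx}(x,y)\le\frac2{e^{2\pi y}-1}.
\]
Now $U(x,\varepsilon)=\int_\varepsilon^\infty(y-\varepsilon)U_{yy}\,dy$ and $U_{yy}=-U_{xx}$. Letting $\varepsilon\to0$ gives $H(x)=-\int_0^\infty yU_{xx}\,dy$. The bounds on $H$ follow from
\[
\int_0^\infty\frac{2y\,dy}{e^{2\pi y}-1}=\frac1{12},\qquad\int_0^\infty\frac{2y\,dy}{e^{2\pi y}+1}=\frac1{24}.
\]
In particular, $\sup H-\inf H\le1/8$.

\textbf{Derivatives.} If $v$ is a one-sided derivative at $x$, convexity gives $H(x+t)\ge H(x)+vt-t^2/2$. Taking $t=v$ yields $v^2/2\le1/8$.

\textbf{Integrals.} The left derivative $H'_-$ is lower semicontinuous, and $H'_-(x)+x$ is nondecreasing. Let $(x_0,x_1)$ be a bounded component of the open set $\{H'_->0\}$, and put $R(x)=H(x_1)-H(x)$. Since $H'_-(x_1)\le0$, we have $H'_-(x)\le x_1-x$ on the component. Hence $\sqrt{2R(x_0)}\le\min\{x_1-x_0,1/2\}$. Integrating $H'_-(t)\ge H'_-(x)-(t-x)$ over $[x,x+H'_-(x)]\subseteq[x,x_1]$ also gives $H'_-(x)^2\le2R(x)$. Therefore
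\[
\int_{x_0}^{x_1}(H')^p\le\int_{x_0}^{x_1}(2R)^{(p-1)/2}(-R')=\frac{\{2R(x_0)\}^{(p+1)/2}}{p+1}\le\frac{x_1-x_0}{2^p(p+1)} .
\]
Applying this to $H(-x)$ gives the same bound on components of $\{H'_+<0\}$, which is disjoint from $\{H'_->0\}$. At most two components meet $I$ without being contained in it. On each of these $H$ is monotone and $|H'|^p\le|H'|$, so each contributes at most $1/8$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:bounds}}

\begin{proof}[\textbf{Proof:}]
Both identified sets are intervals because $\I_K$ is convex. Note that $hQ'(u)=2b(u)/K$ and $h^2Q'(u)=4Q'(u)/\{K\omega(u)\}^2$. Along a subsequence given by Theorem~\ref{thm:local}, $L(u)/\{h^2Q'(u)\}\to H(0)$. The ratio $D(u)/\{hQ'(u)\}$ is a subgradient of \eqref{eq:convex} at zero, so its limit points lie in $[H'_-(0),H'_+(0)]$. Lemma~\ref{lem:ext} now gives the outer bounds. Part 2 of Theorem~\ref{thm:local}, applied to translates of $H_*$, attains every value of $H(0)$ in $[-1/12,1/24]$ and every value of $H'(0)$ in $(-1/2,1/2)$.
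\end{proof}

\subsection{Proof of Theorem~\ref{thm:size}}

\begin{proof}[\textbf{Proof:}]
\textbf{Upper bounds.} Take any $q_K\in\I_K$ and put $f_K=K^p|q_K-Q|^p$. By Lemma~\ref{lem:apriori}, $f_K$ is uniformly bounded on a neighborhood of $A$. So for fixed $M>0$,
\[
\int_Af_K=\int_A\Big(\frac KM\int_u^{u+M/K}f_K\Big)du+O(K^{-1}).
\]
The inner average is $\{2b(u)\}^p$ times the average of $|H_{K,q_K}'|^p$ over $[0,M\omega(u)/2]$. By Theorem~\ref{thm:local}, bounded convergence and Lemma~\ref{lem:ext}, its upper limit is at most
\[
\frac{b(u)^p}{p+1}+\frac{\{2b(u)\}^p}{2M\omega(u)} .
\]
Apply the reverse Fatou lemma and let $M\to\infty$. This gives $\limsup\int_Af_K\le(p+1)^{-1}\int_Ab^p$.

For the untrimmed bound with $p=1$, we may assume $\int_Eb<\infty$. Then $\int\sqrt w\,dQ<\infty$, because $\omega\le C/\sqrt w$ near $0$ and $1$. Let $A$ now be a finite union of compact intervals in $E^\circ$, and let $B=(0,1)\setminus A$. By Lemma~\ref{lem:apriori} and dominated convergence,
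\[
\limsup_K\,K\int_B|q_K-Q|\le C\lim_K\int\frac{\sqrt{w(t)}}{\rho(t,B)}\,dQ(t)=C\int_B\sqrt w\,dQ .
\]
The right side tends to zero as $A$ increases to $E^\circ$. This proves the upper bound for the radius, and the diameter is at most twice the radius.

\textbf{Lower bounds.} We construct two interlaced, smoothed staircases. Fix $E_T\subset E^\circ$ and a polynomial $\ell$ divisible by $(1-T^2)^4$ such that the continuous function $\beta=\ell\omega_T^3$ satisfies $0\le\beta<Q'$ on $E_T$. Let $\psi$ be the convolution of $H_*$ with a smooth even probability density of compact support. Then $\psi$ is even and $1$-periodic, has mean zero, and satisfies $\psi''\ge-1$. Put $N=\lfloor(K+\deg\ell)/d\rfloor+1$. For $i\in\{0,1\}$, the function $S^i_K(\theta)=\psi(N\theta/2\pi+i/2)$ is even, and its frequencies are nonzero multiples of $N$. Let $V^i_K$ be given by Lemma~\ref{lem:transfer}, and set $q^i_K=Q+4K^{-2}(V^i_K)'$. Since $N|\theta'|/2\pi=\{K+O(1)\}\omega_T/2$, uniformly on $E_T$,
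\begin{align*}
(q^i_K)'&=Q'+\beta\,\psi''(N\theta/2\pi+i/2)+O(K^{-1}),\\
K(q^i_K-Q)&=2\sgn(\theta')\,(\beta/\omega_T)\,\psi'(N\theta/2\pi+i/2)+O(K^{-1}).
\end{align*}
The first line shows that $q^i_K\in\I_K$ for large $K$. Next, for bounded $1$-periodic $g$, the functions $g(N\theta/2\pi)$ converge weakly to $\int_0^1g$ against integrable functions of $\theta$. Applying this on each branch gives, for any interval $A\subseteq(0,1)$,
\begin{align*}
K^p\int_A|q^0_K-Q|^p&\to\int_{A\cap E_T}(2\beta/\omega_T)^p\ \int_0^1|\psi'|^p,\\
K\|q^0_K-q^1_K\|_1&\to\int_{E_T}(2\beta/\omega_T)\ \int_0^1|\psi'(x)-\psi'(x+\tfrac12)|\,dx .
\end{align*}
As the smoothing vanishes, the two integrals involving $\psi$ tend to $2^{-p}/(p+1)$ and $1/2$.

It remains to choose $\ell$ and $T$. The function $\beta_0=(1-T^2)^4\omega_T^3$ is continuous on $E_T$ and positive except at finitely many points. Take $\ell/(1-T^2)^4$ to be a sufficiently close uniform polynomial approximation of $(1-\varepsilon)Q'/(\beta_0+\varepsilon)$. Then $0\le\beta<Q'$, and $\beta\to Q'$ almost everywhere on $E_T$ as $\varepsilon\to0$. Finally, let $E_T$ approach $E$. Fatou's lemma gives all three lower bounds.

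\textbf{Unboundedness.} Fix $K\ge2$ and a nondegenerate compact interval $A\subset E^\circ$; the case $K=1$ follows by inclusion. For $t\in(0,1)$, let $r_t\in\cP_{K-2}$ satisfy $\int_Ar_tg=g(t)$ for all $g\in\cP_{K-2}$. These polynomials are bounded on $A$ uniformly in $t$. Hence, for some $\varepsilon>0$ not depending on $t$, the measure $w\,dQ+\varepsilon(\delta_t-r_t\mathbb I_A\,du)$ is nonnegative. By \eqref{eq:mom} it equals $w\,dq_t$ for some $q_t\in\I_K$. For $t$ near one, $q_t-Q$ is constant on each of $(\max A,t]$ and $(t,1)$, and the two values differ by $\varepsilon/w(t)$. So $\|q_t-Q\|_p\ge\varepsilon(1-t)^{1/p-1}/2$, which is unbounded when $p>1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:design}}

\begin{proof}[\textbf{Proof:}]
If every $\gamma_j$ has total mass zero, then $\I_\Gamma$ contains $Q+c$ for all $c$, and all widths and the diameter are infinite. Otherwise, after taking linear combinations, $\gamma_1$ has mass one and the others have mass zero. Put $a_j(t)=\int\{\mathbb I(t<u)-1+t\}\,\gamma_j(du)$, so that $|a_j|\le Cw$. By \eqref{eq:rep}, every nonnegative measure $\nu$ on $(0,1)$ with $\int w\,d\nu<\infty$ and
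\begin{equation}\label{eq:lin}
\int a_j\,d\nu=\int a_j\,dQ,\qquad j=2,\dots,K,
\end{equation}
is $dq$ for some $q\in\I_\Gamma$. The restriction $\gamma_1$ only fixes the additive constant.

\textbf{Part 1.} Let $\overline q$ and $\underline q$ be the pointwise supremum and infimum of $\I_\Gamma$. They are monotone, so $W(u)=\overline q(u+)-\underline q(u)$ equals $\wid_\Gamma(u)$ outside a countable set, which is $dQ$-null. Every $q\in\I_\Gamma$ has a jump of at most $W(u)$ at $u$. Fix $M>0$ and put $g=\min\{1/W,Mw\}$.

The theorem of \citet{Richter} states that the integrals of finitely many integrable functions under a finite measure are reproduced by a nonnegative measure with finitely many atoms. Apply it to $w\,dQ$ and the bounded functions $a_2/w,\dots,a_K/w,g/w$. We obtain distinct $t_1,\dots,t_m\in(0,1)$ and $x^0\in[0,\infty)^m$ such that $\sum_ix^0_i\delta_{t_i}$ satisfies \eqref{eq:lin} and $\sum_ix_i^0g(t_i)=\int g\,dQ$.

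Let $X$ be the polyhedron of all $x\in[0,\infty)^m$ for which $\sum_ix_i\delta_{t_i}$ satisfies \eqref{eq:lin}. Each $x\in X$ defines a member of $\I_\Gamma$, so $x_i\le W(t_i)$, and hence $x_ig(t_i)\le1$. The linear function $\sum_ix_ig(t_i)$ is thus bounded on $X$ and attains its maximum at a vertex. Since \eqref{eq:lin} has $K-1$ equations, a vertex has at most $K-1$ nonzero coordinates. Therefore $\int g\,dQ\le K-1$. Let $M\to\infty$.

\textbf{Part 2, lower bound.} The theorem of \citet{HR} states that, given $m$ functions integrable under a finite atomless measure on an interval, some $\{-1,1\}$-valued step function with at most $m$ sign changes is orthogonal to all of them. Applied to $w\,dQ$ and the functions $a_j/w$, it gives such a function $\varsigma$, with at most $K-1$ sign changes, for which both measures $(1\pm\varsigma)\,dQ$ satisfy \eqref{eq:lin}. Let $q_\pm\in\I_\Gamma$ correspond to them. On each of at most $K$ intervals, $|q_+-q_-|=2|Q-c_i|$ for a constant $c_i$. Hence $\|q_+-q_-\|_1\ge2e_K$.

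\textbf{Part 2, upper bound.} Fix $c_1,\dots,c_{K-1}$. Partition $(0,1)$, up to finitely many points, into at most $K-1$ open intervals $I_i$ on which $c_i$ is nearest to $Q$. Let $u_i$ be the midpoint of $I_i$. Use the restrictions $\delta_{u_i}$ and one further restriction $\gamma$, with density $\sgn(u-u_i)$ on $I_i$. For any $q\in\I_\Gamma$, monotonicity and $q(u_i)=Q(u_i)$ give
\[
\sum_i\int_{I_i}|q-Q(u_i)|=\int q\,d\gamma=\int Q\,d\gamma=\sum_i\int_{I_i}|Q-Q(u_i)|\le\sum_i\int_{I_i}|Q-c_i| .
\]
The last step holds because $Q(u_i)$ is a median of $Q$ on $I_i$. Thus all of $\I_\Gamma$ lies within $\int\min_i|Q-c_i|$ of a single step function. Take the infimum over $c_1,\dots,c_{K-1}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:two}}

\begin{proof}[\textbf{Proof:}]
By Corollary~\ref{cor:bounds}, $K\wid_K\to2Q'/\omega$ on $E^\circ$. If the designs in part 1 exist for some $c>0$, then $\liminf Q'/(K\wid_{\Gamma_K})\ge\omega/(2c)$ almost everywhere on $E$. Fatou's lemma and Theorem~\ref{thm:design} give $1/(2c)\le1$. Conversely, impose $q(u_j)=Q(u_j)$ at ranks satisfying $\int_0^{u_j}\omega=j/(K+1)$, $j\le K$. For fixed $u\in E^\circ$ with $u_j\le u\le u_{j+1}$, the width is at most $Q(u_{j+1})-Q(u_j)=\{b(u)+o(1)\}/K$.

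For part 2, Zador's theorem \citep[Theorem 6.2]{GL} states that $me_m\to\frac14(\int\sqrt f)^2$ whenever $F$ has a finite moment of some order above one, where $f$ is the density of its absolutely continuous part. Here $\int_Eb<\infty$ implies $\int\sqrt{F(1-F)}\,dy<\infty$. The tails of $F$ are therefore $O(y^{-2})$, and the moment condition holds. Also $\int\sqrt f\,dy=\int_E\sqrt{Q'}\,du$. Theorems~\ref{thm:size} and~\ref{thm:design} now give the limit.

Since $\int_E\omega=1$, the Cauchy--Schwarz inequality gives $(\int_E\sqrt{Q'})^2\le\int_EQ'/\omega$, with equality exactly when $Q'$ is proportional to $\omega^2$. The function $\omega^2$ is not integrable at any endpoint of $E$, while $Q$ is finite on $(0,1)$. So equality holds exactly when $E=[0,1]$ and $Q'$ is proportional to $1/\{u(1-u)\}$, which is the logistic case.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:inf}}

\begin{proof}[\textbf{Proof:}]
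The law of the data does not depend on the counterfactual $q\in\I_K$, and $\tau(u)=Q_{11}(u)-Q(u)-D(u)$. By Corollary~\ref{cor:bounds}, for $q_n\in\I_{K_n}$ all limit points $t$ of $\sqrt n\,D(u)$ lie in $[-\kappa b(u),\kappa b(u)]$, and both endpoints are attained as limits. Suppose the critical value converges in probability to $c$. Along a subsequence with limit $t$, Slutsky's theorem shows that coverage tends to $\mathbb P(|Z+t/s|\le c)$, which decreases in $|t|$. Taking $c=\cv_\alpha(\kappa b(u)/s)$ and $c=\cv_\alpha(0)$ proves the two coverage statements. Finally, by Fubini's theorem, the expected length of an interval is the integral over $v\in\mathbb R$ of the probability that it contains $v$. That probability is at least $1-\alpha$ on the identified set for $\tau(u)$, which has length $\wid_K(u)$.
\end{proof}

\end{document}
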